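# How Much Must the Average Inhabitant Concede? Approximating the Excess in Refugee Housing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Schierreich's model of refugee housing, a city is a graph and every inhabitant bounds the number of refugees in his or her neighbourhood. The *excess* of a housing is the total amount by which these bounds are exceeded. We ask how much excess per inhabitant, above the optimum, a polynomial-time algorithm must concede. On planar topologies, every fixed $\varepsilon>0$ suffices, however many empty houses there are. Unless $\mathsf P=\mathsf{NP}$, this fails on $K_5$-minor-free topologies, and even on planar cities whose empty buildings may contain many flats. For $K_p$-minor-free topologies with fixed $p\ge5$, the answer is $\Theta(\sqrt p)$ under the same assumption.

## 1 Introduction

A community that has agreed to receive a group of refugees must house all of them, even if it cannot honour every wish of its residents. Knop and Schierreich [16] modelled this task on a graph whose vertices are houses. Schierreich [21] studied the variant in which each inhabitant states an upper-bound on the number of neighbouring refugees. He showed that deciding whether all bounds can be respected is NP-complete, even on planar topologies of maximum degree 3.

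He also introduced *$t$-relaxed* housings, which exceed the bounds by at most $t$ in total. Deciding their existence is NP-complete for every $t$ and polynomial for bounded tree-width. With a set $I$ of inhabitants and $R$ refugees, $t=|I|\cdot R$ is always achievable [21]. This leaves a basic question: *how much does the average inhabitant have to concede merely because the housing must be found efficiently?*

**Our Contribution.** An algorithm has *error* $e$ if it houses all refugees with excess at most $e$ above the optimum. We prove three results.

1. On planar topologies, error $\varepsilon|I|$ is achievable in time $f(\varepsilon)\cdot n^{O(1)}$. The same holds whenever the topology excludes a fixed minor and any three inhabitants share boundedly many empty houses (Corollary 1).
2. On $K_5$-minor-free topologies, error $\varepsilon_0|I|$ is NP-hard to achieve for some $\varepsilon_0>0$ (Theorem 1). The hard topologies arise from planar ones by duplicating houses of degree at most three.
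3. On $K_p$-minor-free topologies, for every fixed $p\ge5$, error $4\sqrt p\,|I|$ is achievable in polynomial time, while error $c\sqrt p\,|I|$ is NP-hard for an absolute constant $c>0$ (Theorems 3 and 4).

The contrast between the first two results is unusual. Planar approximation schemes for problems that are easy on bounded tree-width typically extend to all minor-free classes [3, 9]. Here that method only gives an error that grows with the number of vacant houses, which may far exceed $|I|$. Our scheme instead combines matchings with local search on an objective smoothed at several scales.

**Related Work.** We know of no earlier approximation results for the excess. Qiu et al. [20] gave a planar approximation scheme for a different housing objective, the index of integration. Brinkop et al. [5] approximately satisfy integer programs with few constraints or with block structure. Dvořák and Kawarabayashi [11] showed that the additive error achievable for the chromatic number must grow with the excluded clique.

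Several of our tools are borrowed. Analysing local search through exchange graphs and separators goes back to [6, 19], and Chaplick et al. [7] adapted it to a cardinality constraint. Approximate counters in tree decompositions are due to Lampis [17]. Our crossing gadget is that of Lubiw, Miltzow and Mondal [18], who build on Dobbins et al. [10]. Amplifying a gap with a set system of high discrepancy follows Charikar, Newman and Nikolov [8].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$.

### 2.1 Graph Theory

A clique-sum of $K_p$-minor-free graphs is $K_p$-minor-free. For each fixed $p$, we also use the following facts about $K_p$-minor-free graphs on $m$ vertices.

- **(F1)** They have at most $dm$ edges, for an integer $d=d(p)\ge1$ [23].
- **(F2)** For every $\alpha>0$, one can find in polynomial time at most $\alpha m$ vertices whose removal leaves components of size at most $r(\alpha)$, where $r$ is computable. This follows by recursive use of the separator theorem [1].
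- **(F3)** For every $k\ge2$, the edges can be partitioned in polynomial time into $k$ classes so that deleting any one class leaves tree-width $O_p(k)$ [9].

### 2.2 Refugee Housing

As in [21], we may assume that the *topology* $G$ is bipartite, with the inhabitants $I\ne\emptyset$ on one side and the empty *houses* $V_U$ on the other. Let $n=|V(G)|$. Every $h\in I$ has an integer upper-bound $0\le \mathrm{ub}(h)\le\deg(h)$.

A *housing* is a set $\pi\subseteq V_U$, and houses outside $\pi$ are *vacant*. The *load* of $h$ is $\ell_h(\pi)=|N_G(h)\cap\pi|$, and
$$\mathrm{exc}(\pi)=\sum_{h\in I}\bigl(\ell_h(\pi)-\mathrm{ub}(h)\bigr)^+ .$$
The number of extra houses is $\xi=|V_U|-R\ge0$. A house is *light* if its degree is at most two, and *heavy* otherwise. The set of heavy houses is $H$.

## 3 The Model

We study the optimisation version of the relaxed problem of [21].

> **Minimum Excess Housing**
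>
> *Input:* A topology $G$, upper-bounds $\mathrm{ub}$, and a number of refugees $R$.
>
> *Task:* Find a housing of size $R$ with minimum excess, denoted $\mathrm{opt}$.

**Example 1.** Subdivide every edge of $K_4$ by an inhabitant with upper-bound 1. Take $k$ disjoint copies and let $R=2k$. Half a refugee in every house would respect all bounds, yet $\mathrm{opt}=k=|I|/6$. So comparison with the linear relaxation cannot certify a small error, even on planar topologies.

The linear dependence on $|I|$ cannot be improved to a smaller power.

**Proposition 1.** *For every fixed $\beta\in(0,1)$, it is NP-hard to distinguish $\mathrm{opt}=0$ from $\mathrm{opt}>|I|^{1-\beta}$ on planar topologies of maximum degree 3.*

*Proof.* Deciding $\mathrm{opt}=0$ is NP-hard on these topologies [21]. Given an instance with $m\ge2$ inhabitants, take $k=m^{\lceil1/\beta\rceil}$ disjoint copies and $kR$ refugees. A yes-instance still gives $\mathrm{opt}=0$. A housing of excess $E$ reaches excess zero after the removal of at most $E$ houses. For a no-instance, this gives $kR-E\le k(R-1)$, so $E\ge k>(km)^{1-\beta}$. ∎

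We also record a standard sparsity argument.

**Lemma 1.** *Let $G$ be $K_p$-minor-free. At most $d|I|$ houses have degree greater than $p-2$. If any three inhabitants share at most $s$ houses, then $|H|\le(d+2d^2s)|I|$.*

*Proof.* Start with the edgeless graph $F$ on $I$. While some unmarked house has two neighbours that are non-adjacent in $F$, join them and mark the house. Then $F$ is a minor of $G$, so at most $d|I|$ houses are marked.

The neighbourhood of an unmarked house $v$ is a clique of $F$. Together with $v$, it yields a clique minor of $G$, so $\deg(v)\le p-2$. Finally, $F$ is $2d$-degenerate and thus has at most $2d^2|I|$ triangles. Each triangle accounts for at most $s$ unmarked heavy houses. ∎

## 4 Finding Housings of Small Excess

We begin with the lower-bound and then turn to algorithms.

**Theorem 1.** *There is $\varepsilon_0>0$ such that it is NP-hard to distinguish $\mathrm{opt}=0$ from $\mathrm{opt}>\varepsilon_0|I|$. This holds even for $K_5$-minor-free topologies that arise from planar ones by duplicating houses and in which all houses have degree at most three.*

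We reduce from the following problem. Let $\varphi$ be a 3-CNF formula on $\nu$ variables, with three distinct variables in each clause and each variable in five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from *no-formulas*, in which every assignment falsifies at least $\gamma\nu$ clauses [12].

The idea is to encode truth values by the numbers $0$ and $M$, with $M$ large. Such numbers pass through crossings reliably while using few inhabitants. A binary tree of halvings then makes intermediate values expensive.

The construction has two parameters: an integer $a\ge1$ and a power of two $K\ge\nu$. Put $M=aK$ and $B=2M$. All hidden constants in our reductions are absolute.

**The System.** For each variable $v$ of $\varphi$, introduce an integer variable $X_v$. The literal $v$ has value $X_v$, and $\neg v$ has value $M-X_v$. For each clause, require that its three values sum to at least $M$.

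Make $X_v$ the root of a complete binary tree of integer variables with $K$ leaves. For each parent $Y$ and child $Y'$, require $Y=2Y'$, written as two inequalities.

Every inequality now has the form $L_1+\dots+L_s\le b$, where $s\le3$ and each *term* $L_i$ is a variable or its negative. Its *violation* is $(L_1+\dots+L_s-b)^+$. The violation of a system is the sum over its inequalities.

**Removing Crossings.** Draw the incidence multigraph, which has one edge per term. The $5\nu$ clause edges can be drawn with $O(\nu^2)$ crossings, each involving two edges. The trees can then be added without crossings.

Direct every crossed edge from its variable to its inequality. The crossings divide it into segments, on which we place new variables $P_0,\dots,P_k$. If the edge represents the term $L$, add the inequality $L\le P_0$ and replace this term by $P_k$.

Replace a crossing with incoming variables $P,Q$ and corresponding outgoing variables $P',Q'$ by a new variable $W$ and the inequalities [18]
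$$P+Q\le W,\qquad W\le P'+Q,\qquad W\le P+Q'.$$
Draw $W$ at the crossing point and the inequalities in three of the four quadrants. The resulting system is planar and has $O(\nu K)$ inequalities. Every variable occurs at most ten times.

The difference $P-P'$ is at most the sum of the first two violations, and $Q-Q'$ is at most the sum of the first and third. Summing along the edges shows that *the original system has at most twice the violation of the planar one*.

**The Topology.** Replace each variable by a *ring* of blocks $A_1,\dots,A_{20}$, each consisting of $2B$ houses. Between cyclically consecutive blocks, place a *guard*: an inhabitant with upper-bound $2B$, adjacent to all houses of both blocks.

Number the occurrences of each variable in their cyclic order in the drawing. The $i$-th occurrence uses $A_{2i}$ if it is positive and $A_{2i-1}$ if it is negative. An inequality $L_1+\dots+L_s\le b$ becomes an inhabitant adjacent to its $s$ blocks, with upper-bound $b+sB$.

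The number of refugees $R_0$ is $20B$ times the number of rings. Call this instance $\mathcal J(\varphi,a,K)$.

**Lemma 2.** *The instance $\mathcal J(\varphi,a,K)$ has $O(\nu K)$ inhabitants and a topology as in Theorem 1. If $\varphi$ is satisfiable, then $\mathrm{opt}=0$.*

*Proof.* The count and the degree bound are immediate. With one house per block, the topology is planar. A house has at most three neighbours, so any two are consecutive around it. We can join them alongside the path through the house and keep the graph planar. Each remaining house is then attached by a clique-sum with $K_3$ or $K_4$, which creates no $K_5$ minor.

Given a satisfying assignment, set $X_v\in\{0,M\}$ accordingly and halve down the trees. Set $P_i=L$ on crossed edges and $W=P+Q$ at crossings. All inequalities hold, and all values lie in $[-B,B]$. For a variable $Y$, house $B+Y$ refugees in each even block and $B-Y$ in each odd block. This housing has size $R_0$ and excess zero. ∎

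Conversely, let $\pi$ be a housing of excess $E$ and size at least $R_0-w$, where $w\ge0$. Give each variable $Y$ the value $|\pi\cap A_2|-B$, read from its ring. Let $g_Y$ be the sum of $|\ell_h(\pi)-\mathrm{ub}(h)|$ over its guards, and let $V$ be the violation of the original system. Put $\theta_v=X_v/M$, and call $v$ *undecided* if $\theta_v\in[1/6,5/6]$.

**Lemma 3.** *With this notation, the following hold.*

1. *Up to an error of $g_Y$, the even blocks of $Y$ hold $B+Y$ refugees each and the odd blocks hold $B-Y$. Moreover, $\sum_Yg_Y\le2(E+w)$ and $V\le42(E+w)$.*
2. *$\sum_v\sum_{Y\text{ leaf below }X_v}|Y-a\theta_v|\le V/2$.*
3. *If $\varphi$ is a no-formula and $u$ variables are undecided, then $5u+2V/M\ge\gamma\nu$.*

*Proof.* (1) The numbers $(-1)^i(|\pi\cap A_i|-B)$ for two consecutive blocks differ by $|\ell_h(\pi)-\mathrm{ub}(h)|$, where $h$ is their common guard. This gives the first claim.

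Over all guards, the differences $\ell_h(\pi)-\mathrm{ub}(h)$ sum to $2|\pi|-2R_0\ge-2w$, while their positive parts sum to at most $E$. Hence $\sum_Y g_Y\le2(E+w)$. The planar system therefore has violation at most $E+10\sum_Y g_Y\le21(E+w)$.

(2) For a tree edge with parent $Y$ and child $Y'$, let $e=Y-2Y'$. Its two inequalities have total violation $|e|$. If $Y'$ has height $i$, this edge contributes $-e/2^{i+1}$ to the deviation from $X_v/K=a\theta_v$ of each of the $2^i$ leaves below it. Its total contribution is thus at most $|e|/2$.

(3) Set $v$ to true exactly when $\theta_v>1/2$. At most $5u$ clauses contain an undecided variable. In any other falsified clause, all three values are below $M/6$, so its violation exceeds $M/2$. ∎

*Proof of Theorem 1.* Take $a=1$ and the least power of two $K\ge\nu$. The construction takes polynomial time, and Lemma 2 covers satisfiable formulas.

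For a no-formula, apply Lemma 3 with $w=0$. The leaves have integer values, so part 2 gives $uK/6\le V/2$. Part 3 then gives $V\ge\gamma\nu K/17$. By part 1, $E=\Omega(\nu K)=\Omega(|I|)$. ∎

### 4.1 Few Extra Houses

Baker's technique [3] works when $\xi$ is small, provided that we count vacancies rather than refugees.

**Lemma 4.** *For fixed $p$ and every $\delta\in(0,1]$, error $\delta(|I|+\xi)$ is achievable on $K_p$-minor-free topologies in time $f(\delta)\cdot n^{O(1)}$.*

*Proof.* Describe a housing by its set $U$ of $\xi$ vacant houses. Its excess is
$$\sum_h\bigl(\deg(h)-\mathrm{ub}(h)-|N_G(h)\cap U|\bigr)^+.$$
By (F1), at most $d(|I|+\xi)$ edges meet an optimal set $U^*$. Apply (F3) with $k=\lceil2d/\delta\rceil$. One class contains at most a $1/k$ fraction of these edges. We try every class and keep the best result.

Delete the class. The remaining graph has a rooted binary tree decomposition of width $O_p(k)$ with $\lambda=O(\log n)$ levels, computable within the stated time [4]. Assign each remaining edge to one node whose bag contains its ends.

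For a given $U$, define the *counter* of an inhabitant $h$ at each node containing $h$ as follows. Add its counters at the children to the number of edges from $h$ to $U$ assigned to the node. Then round down to $\lceil\log_2(2k\lambda)\rceil$ significant bits. Each rounding loses at most a $1/(k\lambda)$ fraction, so the topmost counter of $h$ loses at most a $1/k$ fraction.

Replace $|N_G(h)\cap U|$ in the objective by this topmost counter. The new objective never underestimates the excess. At $U^*$, it is at most $\mathrm{opt}+2d(|I|+\xi)/k\le\mathrm{opt}+\delta(|I|+\xi)$.

Dynamic programming minimises the new objective exactly. A state records the vacant houses of the bag, the counters of its inhabitants, and the number of forgotten vacant houses. Its value is the least contribution of the forgotten inhabitants. A counter takes $O(k\log^2n)$ values, so each node has $n(k\log n)^{O_p(k)}\le f(k)n^2$ states. ∎

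### 4.2 Restricting the Topology

Light houses behave like edges between inhabitants, and they can be optimised exactly. This is the minconvex factor problem of Apollonio and Sebő [2]. We include the short reduction.

**Lemma 5.** *Given an integer $k$ and convex functions $f_h$ for $h\in I$, a set $\pi$ of $k$ light houses minimising $\sum_hf_h(\ell_h(\pi))$ can be found in polynomial time.*

*Proof.* Add private dummy neighbours with zero cost until every light house has degree two. View these houses as zero-cost edges of a multigraph with degrees $d_h$.

Join a new vertex $z$ to each $h$ by $d_h$ parallel edges, the $i$-th of cost $f_h(d_h-i)-f_h(d_h-i+1)$. By convexity, the cheapest $d_h-\ell$ of them cost $f_h(\ell)-f_h(d_h)$ in total. It remains to find a cheapest subgraph with degree $d_h$ at every $h$ and degree $\sum_hd_h-2k$ at $z$. This is a weighted matching problem [22]. ∎

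We now show that light houses need not appear in the error at all.

**Theorem 2.** *For fixed $p$ and every $\varepsilon>0$, error $\varepsilon(|I|+|H|)$ is achievable on $K_p$-minor-free topologies in time $f(\varepsilon)\cdot n^{O(1)}$.*

*Proof.* Let $m=|I|+|H|$. Choose $\delta\le\varepsilon/9$ such that $1/\delta\ge2$ is an integer, and put $D=d/\delta$.

If $\xi\le m$, use Lemma 4. Otherwise, every housing with fewer than $R$ houses leaves a light house vacant. Define
$$\mathrm{cost}(\pi)=\mathrm{exc}(\pi)+2(R-|\pi|)^+.$$
By adding light houses or removing arbitrary ones, any $\pi$ becomes a housing of size $R$ and excess at most $\mathrm{cost}(\pi)$. It therefore suffices to find a housing of cost at most $\mathrm{opt}+9\delta m$.

**Separators.** Let $G^*$ be $G[I\cup H]$ with an additional edge between any two inhabitants that share a light house. It is a minor of $G$ with $m$ vertices. Set $\sigma_1=1$ and, for $j\in[D+1]$,
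$$\alpha_j=\frac{\delta}{(D+1)\sigma_j},\qquad r_j=r(\alpha_j),\qquad \sigma_{j+1}=\sigma_j+3D(r_jD)^3.$$
Let $Z'_j$ be the set given by (F2) for $G^*$ and $\alpha_j$, and let $Z_j=\bigcup_{i\ge j}Z'_i$. Then $Z_1\supseteq\dots\supseteq Z_{D+1}$, and the components of $G^*\setminus Z_j$ have at most $r_j$ vertices.

For an inhabitant $h$, put $\sigma(h)=\sigma_j$ for the largest $j$ with $h\in Z_j$, and put $\sigma(h)=0$ if $h\notin Z_1$. Both $|Z_1|$ and $\sum_h\sigma(h)$ are at most $\sum_j\sigma_j|Z'_j|\le\delta m$.

By (F1), the heavy houses have total degree at most $dm$. *Forbid* those that lie in $Z_1$ or have degree above $D$. There are at most $2\delta m$ of them. Removing them from an optimal housing gives a housing $O$ with
$$\mathrm{cost}(O)\le\mathrm{opt}+4\delta m.\tag{1}$$

**Smoothing.** Let $\phi_0(x)=x^+$. For $\sigma>0$, let $\phi_\sigma$ be the one-sided Huber function [15]. It equals $0$ for $x\le0$, $x^2/(2\sigma)$ for $0\le x\le\sigma$, and $x-\sigma/2$ for $x\ge\sigma$. It is convex, its derivative is $(1/\sigma)$-Lipschitz, and $x^+-\sigma/2\le\phi_\sigma(x)\le x^+$. With $\tau=2\sigma_{D+1}$, define
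$$\Phi(\pi)=\sum_h\phi_{\sigma(h)}\bigl(\ell_h(\pi)-\mathrm{ub}(h)\bigr)+2\phi_\tau(R-|\pi|).$$
If $m<2\tau/\delta$, we solve the instance exactly by trying all subsets of $H$ and using Lemma 5. Otherwise,
$$\Phi\le\mathrm{cost}\le\Phi+\delta m/2+\tau\le\Phi+\delta m.\tag{2}$$

**The Algorithm.** Start from the empty housing and never use forbidden houses. A *move* changes any number of light houses, together with heavy houses from at most one component of $G^*\setminus Z_{D+1}$. Perform moves as long as they decrease $\Phi$.

To find a move, try every component, every choice of its heavy houses, and every number of light houses, and apply Lemma 5. Initially $\Phi\le2R$. All values of $\Phi$ are non-negative and have a common denominator depending only on $p$ and $\delta$. This gives the claimed running time.

Let $S$ be the final housing. By (1) and (2), it remains to prove
$$\Phi(S)\le\Phi(O)+4\delta m.\tag{3}$$
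We do so by splitting $S\triangle O$ into moves.

**The Exchange Graph.** At every inhabitant $h$, match as many of its neighbours in $O\setminus S$ as possible to its neighbours in $S\setminus O$. Each pair is an edge with *label* $h$. This defines a bipartite multigraph on $S\triangle O$ in which light houses have degree at most two.

An *arm* is a walk that starts at a heavy house and continues through light houses, without turning back, until it reaches a heavy house or cannot continue. There are at most $dm$ arms. The *level* of an arm is the largest $j$ such that one of its labels lies in $Z_j$, or $0$ if there is none.

Fix $j\in[D]$ such that at most $dm/D=\delta m$ arms have level exactly $j$. *Cut* the first edge of each such arm. In each arm of level above $j$, cut one edge whose label lies in $Z_{j+1}$. At most $dm$ edges are cut, and at most $\delta m$ of them have a label outside $Z_{j+1}$.

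Consider a component $C$ of the exchange graph after the cuts. Its heavy houses are connected by uncut arms, which have level below $j$. The ends and labels of such an arm form a walk in $G^*\setminus Z_j$. Hence $C$ has $q\le r_j$ heavy houses, all in one component of $G^*\setminus Z_{D+1}$. In particular, passing from $S$ to $S\triangle C$ is a move.

For any $C\subseteq S\triangle O$, let $\Delta_h(C)$ and $\Delta_*(C)$ denote the changes in the load of $h$ and in the size when passing from $S$ to $S\triangle C$. Both are additive over disjoint sets.

Put $L=r_jD$. Each edge inside a component $C$ cancels two incidences between houses and inhabitants, so
$$\sum_h|\Delta_h(C)|\le\sum_{v\in C}\deg_G(v)-2(|C|-1)\le q(D-2)+2\le L.\tag{4}$$
For either side $A$ of its bipartition, counting edges gives $|C|-1\le2|A|+q(D-2)$. Therefore
$$|\Delta_*(C)|\le q(D-2)+1\le L.\tag{5}$$

Call a component *plain* if it contains no heavy house and no end of a cut edge. At most $3dm$ components are not plain. Let $C_0$ be the union of the plain ones. By (5), $\Delta_*(C_0)$ is within $3dmL$ of $\Delta_*(S\triangle O)$, and every plain component has $|\Delta_*|\le1$. We can thus remove at most $3dmL$ components from $C_0$ so that $\Delta_*(C_0)$ lies between $0$ and $\Delta_*(S\triangle O)$.

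Let $C_1,\dots,C_k$ be the components outside $C_0$, where $k\le6dmL$. The set $C_0$ contains only light houses, so it also defines a move. Local optimality gives
$$\sum_{i=0}^k\bigl(\Phi(S\triangle C_i)-\Phi(S)\bigr)\ge0.\tag{6}$$

**Summing the Moves.** We bound (6) separately for each summand of $\Phi$. Let $g(y)$ be the change in that summand when the relevant load, or the size, changes by $y$ from its value at $S$. Then $g$ is convex and $g(0)=0$. Let $y_i$ be the change caused by $C_i$, and let $y=\sum_iy_i$.

For an inhabitant $h$, the neighbours in $S\triangle O$ left unmatched at $h$ all lie on the same side. Their contributions $u_i$ to $y_i$ therefore have the same sign, and they sum to $y$. If $c_h$ cut edges have label $h$, then $\sum_i|y_i-u_i|\le2c_h$. Moreover, $y_0=u_0$.

First let $h\notin Z_{j+1}$. Convexity gives $\sum_ig(u_i)\le g(y)$. As $g$ is 1-Lipschitz,
$$\sum_ig(y_i)\le g(y)+2c_h.$$
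Over all such $h$, the error terms sum to at most $2\delta m$.

Now consider an inhabitant in $Z_{j+1}$, or the size summand. In both cases, $g'$ is $(1/\sigma_{j+1})$-Lipschitz and $y_0$ lies between $0$ and $y$. The function $b(x)=g(x)-g'(0)x$ is convex and satisfies $0\le b(x)\le x^2/(2\sigma_{j+1})$. Hence $b(y_0)\le b(y)$, and
$$\sum_{i=0}^kg(y_i)\le g(y)+\sum_{i=1}^k\frac{y_i^2}{2\sigma_{j+1}}.$$
By (4), the error terms of all inhabitants in $Z_{j+1}$ sum to at most
$$\frac{kL^2}{2\sigma_{j+1}}\le\frac{3dmL^3}{3DL^3}=\delta m.$$
By (5), the same bound holds for the size summand.

The left-hand side of (6) is therefore at most $\Phi(O)-\Phi(S)+4\delta m$. This proves (3). ∎

Together with Lemma 1, we obtain the approximation scheme.

**Corollary 1.** *Fix $p$ and $s$. On $K_p$-minor-free topologies in which any three inhabitants share at most $s$ houses, error $\varepsilon|I|$ is achievable in time $f(\varepsilon)\cdot n^{O(1)}$. This covers planar topologies, topologies of bounded genus, and $K_{3,3}$-minor-free topologies.*

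Unless $\mathsf P=\mathsf{NP}$, "three" cannot be replaced by "four", since in Theorem 1 no four inhabitants share any house.

## 5 Excluding Larger Cliques

Without the condition on shared houses, some constant error per inhabitant is unavoidable. We now determine its order of growth in $p$.

**Theorem 3.** *For every fixed $p$, error $4\sqrt p\,|I|$ is achievable in polynomial time on $K_p$-minor-free topologies.*

*Proof.* If $\xi\le d|I|$, use Lemma 4 with $\delta=1/(d+1)$. Otherwise, by Lemma 1, every housing with fewer than $R$ houses leaves vacant a house of degree at most $\Lambda=\min\{p,|I|\}$.

By linear programming, minimise the excess over fractional housings $x\in[0,1]^{V_U}$ with sum $R$. Pass to a vertex of the polytope of fractional housings with the same loads and the same sum. It has at most $|I|+1\le2|I|$ fractional coordinates.

Put $\eta=1/\sqrt p$. Select all houses with $x_v=1$, and select each fractional house independently with probability $(1-\eta)x_v$.

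For an inhabitant $h$, let $\mu$ be the sum of the fractional coordinates in $N_G(h)$, and let $T$ be the number of these houses selected. The excess of $h$ grows by at most $(T-\mu)^+$. For $\mu>0$,
$$\mathbb E(T-\mu)^+\le\frac{\mathbb E(T-\mu+\eta\mu)^2}{4\eta\mu}=\frac{\operatorname{Var}T}{4\eta\mu}\le\frac{\sqrt p}4 .$$

Now define $\mu$ and $T$ using all fractional houses. The expected number of unhoused refugees is $\mathbb E(\mu-T)^+\le\eta\mu+\sqrt\mu$. Housing them costs at most $\Lambda$ each. Since $\mu\le2|I|$ and $\Lambda\le\min\{p,\sqrt{p|I|}\}$, the expected cost is at most $(2+\sqrt2)\sqrt p\,|I|$. Surplus houses are simply removed.

The expected error is thus below $4\sqrt p\,|I|$. The distribution of each $T$ is computable by dynamic programming, so the method of conditional expectations makes the algorithm deterministic. ∎

For the matching lower-bound, we replace the integrality of single leaves in Theorem 1 by a stronger obstruction to rounding.

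**Lemma 6.** *There is $c_0>0$ such that the following holds for every sufficiently large even $q$ and $Q=16q$. There are sets $T_1,\dots,T_Q\subseteq[q]$ of size $q/2$, forming complementary pairs, such that for all $Z\subseteq[q]$ and $\theta\in[1/6,5/6]$,*
$$\sum_{i=1}^Q\bigl||Z\cap T_i|-\theta q/2\bigr|\ge c_0Q\sqrt q .$$

*Proof.* Choose $8q$ sets of size $q/2$ independently and uniformly at random, and add their complements. If $|Z|\notin[q/12,11q/12]$, every pair contributes at least $\bigl||Z|-\theta q\bigr|\ge q/12$.

Otherwise, the pair containing $T$ contributes at least $\bigl|2|Z\cap T|-|Z|\bigr|$, for every $\theta$. By Stirling's formula, the hypergeometric variable $|Z\cap T|$ takes each value with probability $O(1/\sqrt q)$. So, for a small absolute $c_1>0$, this lower-bound is at least $c_1\sqrt q$ with probability at least $1/2$.

By Hoeffding's inequality [14], fewer than $2q$ pairs reach $c_1\sqrt q$ with probability at most $e^{-q}$. A union bound over the $2^q$ sets $Z$ completes the proof. ∎

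**Theorem 4.** *There is an absolute constant $c>0$ such that, for every fixed $p\ge5$, it is NP-hard to distinguish $\mathrm{opt}=0$ from $\mathrm{opt}>c\sqrt p\,|I|$ on $K_p$-minor-free topologies.*

*Proof.* Let $q$ be a sufficiently large power of two, and take $Q$ and $T_1,\dots,T_Q$ from Lemma 6. Start with $\mathcal J(\varphi,a,K)$, where $a=q/2$ and $K$ is the least power of two that is at least $\max\{\nu,2Q\}$.

A *cluster* is a subtree with $Q$ leaves, consisting of a tree variable and all its descendants. There are $\kappa=\nu K/Q$ clusters. For each cluster, with leaves $Y_1,\dots,Y_Q$, add houses $z_1,\dots,z_q,z'_1,\dots,z'_q$. For every $i\in[Q]$, add two inhabitants:

- $h_i$, adjacent to one odd block of $Y_i$ and to $\{z_e:e\in T_i\}$, with upper-bound $B$;
- $h'_i$, adjacent to one even block of $Y_i$ and to $\{z'_e:e\in T_i\}$, with upper-bound $B+a$.

Finally, add $Q$ *global guards*, each adjacent to all old houses and with upper-bound $R_0$. Set $R=R_0+q\kappa$. There are still $O(\nu K)$ inhabitants.

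**The Excluded Minor.** Delete the global guards. The part built from a cluster is separated from the rest by two inhabitants, namely those of the equation above its root. Join these two by an edge.

Each cluster part, together with this pair, has $O(q)$ inhabitants. They form a vertex cover of it, so its clique minors have order $O(q)$. The rest of the graph, with the added edges, is a minor of the old topology: contract the ring of each cluster root into one of its two separating inhabitants. The rest is therefore $K_5$-minor-free.

These graphs are combined by clique-sums, and restoring the global guards increases the order of a clique minor by at most $Q$. So the topology is $K_{Cq}$-minor-free for an absolute constant $C$.

**Satisfiable Formulas.** Use the housing from Lemma 2. The leaves equal $a$ below a true variable and $0$ below a false one. Occupy all houses $z_e$ of a cluster in the first case, and all houses $z'_e$ in the second. This houses $R$ refugees with excess zero.

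**No-Formulas.** Let $\pi$ have size $R$ and excess $E$, and suppose that it uses $R_0+F$ old houses. The global guards give $E\ge QF$. Also $F\ge-q\kappa\ge-\nu K$. Applying Lemma 3 to the old houses with $w=\nu K$ gives
$$V+\sum_Yg_Y=O(E+\nu K).\tag{7}$$

In a cluster below $X_v$, let $Z=\{e:z_e\in\pi\}$ and $Z'=\{e:z'_e\in\pi\}$. Put
$$y_i=|Z\cap T_i|-a\theta_v,\qquad y'_i=|Z'\cap T_i|-a(1-\theta_v).$$
By Lemma 3(1), these numbers are within $|Y_i-a\theta_v|+g_{Y_i}$ of the load minus the upper-bound of $h_i$ and $h'_i$, respectively. By Lemma 3(2) and (7), their positive parts sum to $O(E+\nu K)$ over all clusters.

Each element of $[q]$ lies in $Q/2$ of the sets. Within a cluster, we therefore have $\sum_i(y_i+y'_i)=\frac Q2(|Z|+|Z'|-q)$. Over all clusters, this sums to $-QF/2\ge-E/2$. Consequently,
$$\sum_{\text{clusters}}\ \sum_i\bigl(|y_i|+|y'_i|\bigr)=O(E+\nu K).\tag{8}$$

By Lemma 3(3), either $V\ge\gamma\nu M/4=\gamma q\nu K/8$, or at least $\gamma\nu/10$ variables are undecided. In the latter case, each of them has $K/Q$ clusters, and by Lemma 6 each such cluster contributes at least $c_0Q\sqrt q$ to the left-hand side of (8).

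By (7) or (8), respectively, $E+\nu K=\Omega(\sqrt q\,\nu K)$. Once $q$ exceeds an absolute constant, this yields $E=\Omega(\sqrt q\,|I|)$.

For large $p$, choose the largest power of two $q$ with $Cq\le p$. Theorem 1 covers the finitely many remaining values $p\ge5$, after decreasing $c$. ∎

## 6 Conclusions

In a planar city, the need to compute a housing efficiently costs the average inhabitant arbitrarily little. Unless $\mathsf P=\mathsf{NP}$, this stops being true once empty buildings with three neighbours may contain many flats, and the cost grows as $\sqrt p$ with the excluded clique $K_p$.

We have not classified all minor-closed classes that admit error $\varepsilon|I|$ for every $\varepsilon>0$. The condition in Corollary 1 is not necessary, since bounded tree-width allows an exact solution [21]. The dependence on $\varepsilon$ in Theorem 2 is also far from practical, and it would be useful to reduce it for planar topologies, perhaps with the divisions of Frederickson [13].
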